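# On the kernels for which Contrastive Divergence minimises a criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) trains an unnormalised model with $k$ steps of a Markov kernel, and its update need not be the gradient of any criterion. Olmin et al. (2024) found two kernels for which the one-step update is the gradient of a noise-contrastive estimation (NCE) criterion. We replace these two cases by necessary and sufficient conditions for arbitrary smooth kernels on a finite set, which may be the sample space or the set of candidates in NCE.

The criteria of CD-1 are exactly the scale-invariant proper scoring rules that satisfy a monotonicity condition. For a reversible kernel with non-negative spectrum, CD-$k$ admits a criterion for no $k$, for exactly one $k$, or for every $k$. Our main result classifies all kernels that admit a criterion for every $k$, without any assumption on the spectrum. Near every model in a dense open set, such a kernel is built from a tree of subsets with two types of node, and its criteria are given by an explicit formula. As a consequence, the equivalence between ranking NCE and CD holds at one step and at no other chain length.

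## 1 Introduction

Maximum likelihood (ML) estimation of an unnormalised model requires the gradient of a normalisation constant that is usually intractable. Contrastive divergence (CD) (Hinton, 2002) approximates this gradient with a short Markov chain started at the data. Noise-contrastive estimation (NCE) (Gutmann and Hyvärinen, 2012) instead trains the model to tell data from noise. Two of its variants are ranking NCE (RNCE) (Jozefowicz et al., 2016; Ma and Collins, 2018) and conditional NCE (CNCE) (Ceylan and Gutmann, 2018).

NCE is defined by a criterion, whereas CD is defined by an update. Olmin et al. (2024) showed that the gradients of the RNCE and CNCE criteria are CD-1 updates, for the conditional importance sampling (CIS) kernel and for Barker's kernel respectively. On this basis they proposed changing the kernel and taking several steps. It is then natural to ask for which kernels and chain lengths the update remains the gradient of a criterion. We address this by:

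- characterising the criteria that are CD-1 methods and the CD-1 methods that admit a criterion, with RNCE and CNCE as two instances (Section 3);
- proving, under a spectral condition, that criteria at two chain lengths force a criterion at every length (Theorem 4.1);
- classifying the kernels that admit a criterion at every length, and computing these criteria (Theorem 4.4).

Earlier work on the question treats particular kernels. One step of random-scan Gibbs sampling gives pseudo-likelihood, and an infinitesimal Langevin step gives score matching (Hyvärinen, 2007). Blocked Gibbs steps give composite likelihoods (Asuncion et al., 2010). Minimum probability flow has a CD-like gradient (Sohl-Dickstein et al., 2011), and Ryu et al. (2025) extend CNCE to other binary losses. In the negative direction, Sutskever and Tieleman (2010) prove that CD-1 for restricted Boltzmann machines is not a gradient. General convergence analyses of CD therefore work without a criterion (Jiang et al., 2018; Glaser et al., 2024).

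The closest results are those of Olmin et al. (2024) and of Yair and Michaeli (2021), who interpret CD-$k$ as an adversarial game in which the kernel is frozen during differentiation. We ask for a single function whose full gradient is the update. Our one-step result adapts the theory of homogeneous scoring rules (Dawid et al., 2012). The multi-step classification is, as far as we know, new. Appendix B describes its relatives in geometry and algebra.

We use the results to show that (i) multi-step RNCE has no criterion, for any number of negative samples, (ii) an irreducible kernel with criteria at one and two steps must cross the sample space in two steps, and (iii) a criterion, when it exists, agrees with the ML criterion up to a spectral factor.

## 2 Background

We model a data distribution $p_d$ by $p_\theta=\tilde p_\theta/Z_\theta$, where only $\tilde p_\theta>0$ can be evaluated. Unless stated otherwise, the sample space $\mathcal X$ has $n\ge2$ elements. Functions on $\mathcal X$ are vectors in $\mathbb R^n$, multiplied and divided pointwise. A function $f$ is *centred* under $p$ if $\mathbb E_p[f]=0$, and orthogonality refers to $\mathbb E_p[fg]$. We write
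$$
u=\log\tilde p_\theta,\qquad p_u=\frac{e^u}{\sum_x e^{u(x)}},\qquad \Pi f=\mathbb E_{p_u}[f]\,\mathbf 1 .
$$
Proofs are collected in Appendix A.

### 2.1 Contrastive divergence

Let $U\subset\mathbb R^n$ be non-empty, open, convex and closed under adding constants. A *kernel* is a smooth map $u\mapsto K_u$ from $U$ to the stochastic matrices, such that $K_u$ leaves $p_u$ invariant and depends on $u$ only through $p_u$. We usually omit the subscript. For a piecewise smooth sampler, the results apply inside each piece.

The expected CD-$k$ update at a data point $x$ is
$$
-\nabla_\theta\log\tilde p_\theta(x)+\sum_yK^k(x,y)\,\nabla_\theta\log\tilde p_\theta(y). \tag{1}
$$
We say that CD-$k$ *admits a criterion* if there is a smooth $\ell:U\to\mathbb R^n$ with Jacobian
$$
D\ell=K^k-I. \tag{2}
$$
Then (1) equals $\nabla_\theta\,\ell_x(\log\tilde p_\theta)$ in every parametric model with values in $U$. Conversely, if (1) is a gradient for every $x$ in every two-parameter log-linear model, then (2) has a solution (Appendix A.1).

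Averaging over chain lengths replaces $K^k$ by $\psi(K)$, where $\psi$ is a polynomial whose coefficients are non-negative and sum to one. We call this CD-$\psi$ and use the same definition.

### 2.2 Noise-contrastive estimation

In this subsection the sample space is arbitrary. Given a data point, draw $J$ negative samples from a positive conditional density $q$ that is symmetric in the negatives and does not depend on $\theta$. Insert the data point at a uniformly random position $z$, which gives candidates $x_{0:J}$. Put
$$
u_j=\log\tilde p_\theta(x_j)+\log q(x_{-j}\mid x_j),\qquad j=0,\dots,J. \tag{3}
$$
Under the model, the posterior of $z$ is the distribution $p_u$ on $\{0,\dots,J\}$. An *NCE criterion* is a loss $\ell_z(u)$ for this classification problem.

The logarithmic loss $\ell_z(u)=-\log p_u(z)$ gives RNCE when the negatives are i.i.d. and independent of the data. For $J=1$ and conditional noise it gives one term of the CNCE criterion, which is an average of such terms.

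## 3 Scoring rules and CD-1

Call a smooth map $\ell:U\to\mathbb R^n$ a *contrastive score* if it is

- **(S1)** scale invariant: $\ell(u+c\mathbf 1)=\ell(u)$;
- **(S2)** monotone: $\partial\ell_x/\partial u_y\ge0$ for $y\ne x$, and $\partial\ell_x/\partial u_x\ge-1$;
- **(S3)** proper: $\mathbb E_{p_{u'}}[\ell(u)]\ge\mathbb E_{p_{u'}}[\ell(u')]$ for all $u,u'\in U$.

The first part of (S2) says that raising the weight of a competitor never lowers the loss of the observed state. The second part restricts only the scale of the loss, provided its derivatives are bounded.

**Proposition 3.1 (CD-1 criteria = contrastive scores).** *The relation $K=I+D\ell$ is a bijection between the kernels for which CD-1 admits a criterion and the contrastive scores modulo constant vectors. Every such kernel is reversible. If it is irreducible throughout $U$, then (S3) is strict unless $p_u=p_{u'}$.*

The proof is in Appendix A.2. Applied to $K^k$, the proposition also describes the possible criteria at any single chain length.

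To pass to NCE on an arbitrary sample space, take the finite set to be $\{0,\dots,J\}$. A kernel $R$ on this set is a *selection rule*: after drawing the candidates, sample $z'\sim R_u(z,\cdot)$ and return $x_{z'}$. This is the multi-proposal construction of Tjelmeland (2004).

**Proposition 3.2 (NCE = CD-1, necessary and sufficient condition).** *Every selection rule defines a $p_\theta$-invariant transition. The gradient of an NCE criterion $\ell$ equals the CD-1 update of some selection rule, with $z'$ summed out and for all values of the weights and their gradients, if and only if $\ell$ is a contrastive score. The rule is then $R=I+D\ell$.*

The proof is in Appendix A.3.

The logarithmic loss gives $R(z,j)=p_u(j)$. This is the CIS kernel (Andrieu et al., 2010) for RNCE and Barker's kernel for CNCE, so we recover Propositions 4.1 and 4.2 of Olmin et al. (2024).

Properness alone is not sufficient. The Brier loss $\ell_z=\sum_ip_u(i)^2-2p_u(z)$ has
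$$
\frac{\partial\ell_z}{\partial u_j}=2p_u(j)\Big(p_u(z)+p_u(j)-\sum_ip_u(i)^2\Big),\qquad j\ne z.
$$
For $J\ge2$ this is negative when a third candidate has probability close to one. No positive multiple of the Brier loss therefore comes from a selection rule.

## 4 Connecting criteria with CD-$k$

### 4.1 From two chain lengths to all

**Theorem 4.1 (Two lengths imply all).** *Let $K$ be a kernel, and assume one of the following.*

1. *CD-1 and CD-$\psi$ admit criteria, where $\psi$ is strictly convex on an interval containing the eigenvalues of every $K_u$.*
2. *Every $K_u$ is reversible with non-negative eigenvalues, and CD-$k$ and CD-$l$ admit criteria for some $1\le k<l$.*

*Then CD-$m$ admits a criterion for every $m\ge1$.*

The proof is in Appendix A.4.

The first case covers CD-1 together with any even length, for any kernel. The second shows that, for reversible kernels with non-negative spectrum, the set of lengths that admit a criterion is empty, a single number, or everything. All of these occur (Section 6).

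### 4.2 Tree kernels

A *tree* is a family of non-empty subsets of $\mathcal X$, called nodes, that contains $\mathcal X$ and all singletons, and in which any two nodes are nested or disjoint. The *children* of a non-singleton node $C$ are the maximal nodes strictly inside it.

Fix a positive distribution $p^\circ$. Let $W_C$ be the space of centred functions that vanish outside $C$ and are constant on each child of $C$. If $C$ has $m$ children, then $\dim W_C=m-1$. The spaces $W_C$ are mutually orthogonal, and their dimensions sum to $n-1$.

**Definition 4.2 (Tree system).** A *tree system* for $p^\circ$ is obtained from a tree by decomposing each $W_C$ into *blocks* in one of two ways.

- **Labelled node.** Assign distinct real labels to the $m$ children, and let $e(x)$ be the label of the child containing $x$. The equation
$$
\sum_{x\in C}\frac{p^\circ(x)}{\mu-e(x)}=0 \tag{4}
$$
has $m-1$ roots, one between each pair of consecutive labels. Each root $\mu$ gives a block, the line spanned by $\mathbf 1_C/(\mu-e)$.
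- **Split node.** The blocks are any two non-zero orthogonal subspaces whose sum is $W_C$.

More generally, consider any orthogonal decomposition $E_1\oplus\dots\oplus E_r$ of the centred functions into non-zero blocks. We call it *multiplicative* if $\mathbb E_{p^\circ}[fgh]=0$ whenever $f,g,h$ lie in three different blocks. Equivalently,
$$
fg\in E_i\oplus E_j\qquad\text{for all }f\in E_i,\ g\in E_j,\ i\ne j. \tag{5}
$$

**Lemma 4.3 (Multiplicative decompositions come from trees).** *A decomposition is multiplicative if and only if it is obtained from a tree system by merging blocks.*

The proof is in Appendix A.5.

Given a tree system with blocks $E_1,\dots,E_r$, and small $a_i\in E_i$, put
$$
p_a=p^\circ\prod_{i=1}^r(1+a_i). \tag{6}
$$
As shown in Appendix A.6, these products are already normalised, and $a$ is a coordinate system for all distributions near $p^\circ$. Moreover, the spaces $E_i/(1+a_i)$ are centred and mutually orthogonal under $p_a$.

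We call $K$ a *tree kernel* near $p^\circ$ if, for some tree system, the kernel at $p_a$ satisfies
$$
K\,\frac{f}{1+a_i}=\lambda_i(a_i)\,\frac{f}{1+a_i}\qquad\text{for all }f\in E_i. \tag{7}
$$
Here $\lambda_i$ is a smooth function of $a_i$ alone, and it is constant if $\dim E_i\ge2$.

Together with $K\mathbf 1=\mathbf 1$, equation (7) determines a $p_a$-reversible matrix. This matrix is stochastic whenever its entries are non-negative. That holds, for example, when all the $\lambda_i$ are close to a common value in $[0,1)$. Thus every tree system occurs.

### 4.3 Classification

**Theorem 4.4 (Criteria at all lengths = tree kernels).** *For any kernel $K$, the following are equivalent.*

1. *CD-1 and CD-2 admit criteria.*
2. *CD-$k$ admits a criterion for every $k\ge1$.*
3. *$K$ is a tree kernel near every point of a dense open subset of $U$.*

*In the third statement one may take the set on which the number of distinct eigenvalues of $K$, acting on centred functions, is locally constant.*

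*For a tree kernel, write $a_i=s_if_i$ for each one-dimensional block $E_i=\mathbb Rf_i$. Up to an additive constant depending on $x$, the criterion of CD-$k$ is*
$$
\ell^{(k)}_x=-\sum_{\dim E_i=1}\int_0^{s_i}\big(1-\lambda_i(tf_i)^k\big)\frac{f_i(x)}{1+tf_i(x)}\,dt\;-\sum_{\dim E_i\ge2}(1-\lambda_i^k)\log\big(1+a_i(x)\big). \tag{8}
$$

The proof is in Appendix A.6.

The theorem does not assume reversibility, irreducibility, simple eigenvalues or a proposal–acceptance structure. By (6), the negative log-likelihood is $-\sum_i\log(1+a_i(x))$ up to a constant. Hence CD has a criterion at every length precisely when the likelihood locally splits into factors with separate parameters, and the kernel damps the gradient of each factor separately.

## 5 Insights from the classification

### 5.1 NCE with multiple MCMC steps

Olmin et al. (2024, Appendix B.1) extend RNCE by running the CIS kernel for $k$ steps with fresh negatives and averaging the gradients. In expectation this is CD-$\psi$ with $\psi(t)=(t+\dots+t^k)/k$.

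**Proposition 5.1 (The CIS kernel has a criterion only at one step).** *Let $n\ge3$ and $J\ge1$, and let $q$ be any positive noise distribution. For the CIS kernel and any $\psi$ of degree at least two, CD-$\psi$ admits no criterion on any domain $U$.*

The proof is in Appendix A.7. The obstruction carries over to any sample space that has a partition into three sets of positive noise probability. Indeed, if $\tilde p_\theta/q$ is constant on each set, the index of the current set follows the three-state CIS chain.

### 5.2 Local kernels and general sample spaces

Part of the theory does not need a finite space. Let $\mathcal B$ be the Banach space of bounded measurable functions on a probability space $(\mathcal X,p^\circ)$, and let $p_u\propto e^up^\circ$ for $u$ in an open convex set $U\subset\mathcal B$. Let the Markov kernels $K_u$ be $p_u$-invariant and depend smoothly on $u$ in the operator norm on $\mathcal B$. A criterion is now a map $\ell:U\to\mathcal B$ satisfying (2).

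**Proposition 5.2 (Everything reachable is reached in two steps).** *In this setting, suppose that CD-1 and CD-2 admit criteria. Then every CD-$k$ does. Moreover, for every $u\in U$, every measurable set $A$ and $p_u$-almost every $x$,*
$$
K(x,A)=K^2(x,A)=0\quad\Longrightarrow\quad K^m(x,A)=0\ \text{ for all }m\ge1 .
$$

The proof is in Appendix A.8.

For example, consider an irreducible sampler on $N$ discrete variables, each with at least two values, that changes fewer than $N/2$ of them per step. It cannot have criteria at both one and two steps, whatever its acceptance rule. Random-scan Gibbs sampling has non-negative spectrum, and its CD-1 criterion is pseudo-likelihood. By Theorem 4.1, on three or more variables it has a criterion at no other length.

### 5.3 Distance to maximum likelihood

**Proposition 5.3 (Criteria are comparable to ML).** *Let $\ell$ be a criterion for CD-$k$. Suppose that the line segment from $p_d$ to $p$ consists of models in the domain. Suppose also that, along this segment, the eigenvalues of $K^k$ on centred functions lie in $[0,\rho]$. Then*
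$$
(1-\rho)\,\mathrm{KL}[p_d\|p]\;\le\;\mathbb E_{p_d}\big[\ell(\log p)-\ell(\log p_d)\big]\;\le\;\mathrm{KL}[p_d\|p].
$$

The proof is in Appendix A.9. For a tree kernel with eigenvalues $\lambda_i\in[0,\lambda]$, the excess value of (8) is therefore within a relative error $\lambda^k$ of the Kullback–Leibler divergence.

## 6 Examples

### 6.1 Binary trees

Give the two children of a node the labels $0$ and $1$. The root $\mu$ of (4) is then the conditional probability of the first child. The node contributes to (8) the losses
$$
-\int^{\mu}\frac{1-\lambda(t)^k}{t}\,dt\qquad\text{and}\qquad\int^{\mu}\frac{1-\lambda(t)^k}{1-t}\,dt
$$
on the first and second child respectively. These form a proper binary classification loss. For a binary tree, CD-$k$ thus minimises a sum of binary losses along the path to the data point. The choice $\lambda=0$ is the hierarchical softmax of Morin and Bengio (2005).

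### 6.2 A single labelled node

Choose distinct labels $e(x)\in[1/2,1]$, put $\bar e=\mathbb E_p[e]$, and define
$$
K(x,y)=\big(1-e(x)\big)\mathbf 1\{x=y\}+\big(e(x)+e(y)-\bar e\big)\,p(y).
$$
This is a kernel on all of $\mathbb R^n$, and $I-K=(I-\Pi)\operatorname{diag}(e)(I-\Pi)$. For each root $\mu$ of (4) at the current model, the function $1/(\mu-e)$ has eigenvalue $1-\mu$. So $K$ is a tree kernel. Its first two criteria are
$$
\ell^{(1)}_x=-e(x)\log p(x)+\bar e,
$$
$$
\ell^{(2)}_x=-e(x)\big(2-e(x)\big)\log p(x)+\big(2-e(x)\big)\bar e-\mathbb E_p[e^2]+\tfrac12\bar e^{\,2}.
$$
Used as a selection rule, this kernel needs only the $J+1$ weights (3). On any sample space and for every $k$, it gives an NCE criterion whose gradient is the $k$-step CD update on a fixed set of candidates.

### 6.3 Sharpness of Theorem 4.1

Let $n\ge3$.

*No length.* Take $K=\lambda(p)I+(1-\lambda(p))\Pi$, with a non-constant $\lambda$ in $(0,1)$. A criterion would satisfy $d\ell_x=(\lambda^k-1)\,d\log p(x)$. This forces $d\lambda\wedge dp(x)=0$ for every $x$, and hence $d\lambda=0$, a contradiction.

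*Exactly one length.* At $p=q$, the CIS kernel equals $(I+J\Pi)/(J+1)$. Its positive $k$-th root is smooth and has positive entries near $q$. This root admits a criterion at length $k$, but not at length $2k$ by Proposition 5.1. By Theorem 4.1, $k$ is its only such length.

*Negative eigenvalues.* On three states and a small domain, give $K$ the eigenvalues $1,\varepsilon,-\varepsilon$, with $\varepsilon>0$ small and any smooth choice of orthogonal centred eigenlines. At every even length, a multiple of the negative log-likelihood is a criterion. By Theorem 4.4, CD-1 has a criterion only if the eigenlines follow (7), which determines them locally from their values at one model. Any other choice shows that the spectral assumption in the second case of Theorem 4.1 is needed.

## 7 Conclusion

The equivalence between NCE and CD-1 holds exactly for contrastive scores. For a reversible kernel with non-negative spectrum, criteria at two chain lengths imply criteria at all lengths. The kernels with criteria at all lengths are the tree kernels, and neither the CIS kernel nor any irreducible local sampler is among them.

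The classification is for finite sets and is local in the model. On general sample spaces we have Propositions 3.2 and 5.2, but no full classification. The results also concern kernels used across all models, so a particular parametric family may have a criterion even when the kernel does not.

## A Theoretical derivations

### A.1 The symmetry condition

Write $DK[v]$ for the derivative of $K_u$ in the direction $v$. Since $U$ is convex, the Poincaré lemma shows that CD-$\psi$ admits a criterion if and only if
$$
D\big(\psi(K)\big)[v]\,w=D\big(\psi(K)\big)[w]\,v\qquad\text{for all }u\in U\text{ and all }v,w. \tag{9}
$$
The criterion is the line integral of $\psi(K)-I$ from a base point. The same holds in the Banach space of Section 5.2.

In the model $\log\tilde p_\theta=u+\theta_1v+\theta_2w$, the difference of the two sides of (9), evaluated at $x$, is the curl of the update at $\theta=0$. This proves the converse stated after (2).

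### A.2 Proof of Proposition 3.1

Suppose that $K=I+D\ell$ is a kernel. Its rows sum to one, which gives (S1). Its entries are non-negative, which gives (S2).

Invariance reads $\sum_xe^{u(x)}(Kw)(x)=\sum_xe^{u(x)}w(x)$. Differentiating along $v$ gives
$$
\mathbb E_{p_u}[v\,Kw]=\mathbb E_{p_u}[vw]-\mathbb E_{p_u}\big[DK[v]w\big]. \tag{10}
$$
By (9), the right side is symmetric in $v$ and $w$. Hence $K$ is reversible.

For (S3), put $\delta=u-u'$, $u_t=u'+t\delta$ and $r_t=p_{u'}/p_{u_t}$. Reversibility gives
$$
\frac d{dt}\mathbb E_{p_{u'}}[\ell(u_t)]=-\frac12\sum_{x,y}p_{u_t}(x)K_{u_t}(x,y)\big(r_t(x)-r_t(y)\big)\big(\delta(x)-\delta(y)\big).
$$
Since $r_t\propto e^{-t\delta}$, this is non-negative for $t\in[0,1]$. It is positive for $t>0$ if the kernel is irreducible and $\delta$ is not constant.

Conversely, let $\ell$ be a contrastive score. By (S1) and (S2), $I+D\ell$ is a stochastic matrix that depends only on $p_u$. The first-order condition for the minimum in (S3) is $p_u^\top D\ell(u)=0$, which is invariance. Finally, $D\ell$ determines $\ell$ up to a constant vector. ∎

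### A.3 Proof of Proposition 3.2

If the data point has law $p_\theta$, the joint density of $(z,x_{0:J})$ is proportional to $e^{u_z}$. Thus $z$ has conditional law $p_u$ given the candidates. A selection rule preserves this law, so $x_{z'}$ has the same law as $x_z$.

Since $q$ does not depend on $\theta$, the CD-1 update and the gradient of the criterion are, respectively,
$$
\sum_j(R-I)(z,j)\,\nabla_\theta\log\tilde p_\theta(x_j)\qquad\text{and}\qquad\sum_j\frac{\partial\ell_z}{\partial u_j}\,\nabla_\theta\log\tilde p_\theta(x_j).
$$
They agree identically if and only if $R=I+D\ell$. Proposition 3.1 now applies. ∎

### A.4 Proof of Theorem 4.1

In both cases $K$ is reversible; in the first case this follows from Proposition 3.1. Fix $u$, and let $Q_\gamma$ be the spectral projection for an eigenvalue $\gamma$. Let $\psi[\gamma,\beta]$ denote the divided difference of $\psi$, equal to $\psi'(\gamma)$ when $\beta=\gamma$.

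The product rule gives $D(K^m)[v]=\sum_{i=0}^{m-1}K^iDK[v]K^{m-1-i}$. If $Kw=\beta w$, it follows that
$$
Q_\gamma D\big(\psi(K)\big)[v]\,w=\psi[\gamma,\beta]\,Q_\gamma DK[v]\,w .
$$
Take eigenvectors $v,w$ with eigenvalues $\alpha,\beta$, and put $A=Q_\gamma DK[v]w$ and $B=Q_\gamma DK[w]v$. Condition (9) says that, for all such choices,
$$
\psi[\gamma,\beta]\,A=\psi[\gamma,\alpha]\,B. \tag{11}
$$
We claim that
$$
DK[v]w=DK[w]v\ \text{ if }\alpha=\beta,\qquad DK[v]w=0\ \text{ if }\alpha\ne\beta. \tag{12}
$$
This implies (11) for every polynomial, and hence the theorem.

*First case.* The criterion for CD-1 gives $A=B$. If $\alpha\ne\beta$, strict convexity gives $\psi[\gamma,\alpha]\ne\psi[\gamma,\beta]$, so $A=B=0$. Summing over $\gamma$ proves (12).

*Second case.* We first show that
$$
Q_0\,DK[v]\,Q_0=0\qquad\text{for every }v. \tag{13}
$$
The matrix $S_u=\operatorname{diag}(p_u)K_u$ is symmetric and positive semidefinite. If $K_uw=0$, the function $u'\mapsto w^\top S_{u'}w$ has a minimum at $u$, so $w^\top DS[v]w=0$. By polarisation, $w'^\top DS[v]w=0$ for all $w,w'$ in the null space. For such $w$ we have $DS[v]w=\operatorname{diag}(p_u)DK[v]w$, which gives (13).

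Let $d_m(t)=\sum_{i=0}^{m-1}\gamma^it^{m-1-i}$. This is positive for $\gamma,t\ge0$ unless $\gamma=t=0$. Equation (11) reads
$$
d_m(\beta)A=d_m(\alpha)B,\qquad m\in\{k,l\}.
$$
Suppose that $\gamma=\beta=0$. Then $A=0$ by (13). Also $B=0$, by (13) if $\alpha=0$ and by the equation if $\alpha>0$. The case $\gamma=\alpha=0$ is symmetric.

In the remaining cases $d_k(\alpha)$ and $d_k(\beta)$ are positive. If $\alpha=\beta$, then $A=B$. If $\alpha\ne\beta$, observe that $d_l(t)/d_k(t)$ is the divided difference of the strictly convex function $s\mapsto s^{l/k}$ at $\gamma^k$ and $t^k$. It is strictly increasing in $t$. The two equations are therefore independent, and $A=B=0$. ∎

### A.5 Proof of Lemma 4.3

*Tree systems are multiplicative.* Let $f$ and $g$ lie in different blocks.

- If their nodes are disjoint, then $fg=0$.
- If the node of $f$ lies strictly inside that of $g$, then $g$ is constant on it, so $fg$ is a multiple of $f$.
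- If they belong to the same split node $C$, then $fg$ is centred, supported in $C$ and constant on the children. Thus $fg\in W_C$, the sum of the two blocks.
- If they belong to the same labelled node, we use
$$
\frac1{(\mu-e)(\mu'-e)}=\frac1{\mu'-\mu}\Big(\frac1{\mu-e}-\frac1{\mu'-e}\Big).
$$
This gives (5), and by (4) it also gives orthogonality.

Merging blocks preserves multiplicativity.

*Converse.* Let $E_1,\dots,E_r$ be multiplicative, with orthogonal projections $P_i$. For $g\in E_j$ and $j\ne i$, define a symmetric operator on $E_i$ by
$$
T_i(g)f=P_i(gf).
$$
By (5), $fg=T_i(g)f+T_j(f)g$ for $f\in E_i$ and $g\in E_j$.

**Step 1: refinement.** Suppose that a proper non-zero subspace of $E_i$ is invariant under all the operators $T_i(g)$. Replace $E_i$ by this subspace and its orthogonal complement. The result is multiplicative, because invariance makes the new triple products vanish. This process terminates.

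We may therefore assume that every $E_i$ is irreducible under the operators $T_i(g)$. It suffices to prove that such a decomposition is a tree system.

**Step 2: blocks of dimension at least two come in pairs.** Let $i,j,k$ be distinct, with $f\in E_i$, $g\in E_j$ and $h\in E_k$. We have $hf-T_i(h)f\in E_k$, and $gE_k\subset E_j\oplus E_k$. Hence $P_i(ghf)=T_i(g)T_i(h)f$. Write $gh=g'+h'$ with $g'\in E_j$ and $h'\in E_k$. Then
$$
T_i(g)T_i(h)=T_i(h)T_i(g)=T_i(g')+T_i(h'). \tag{14}
$$
Say that $j$ *acts on* $i$ if $T_i(E_j)$ contains an operator that is not a scalar multiple of the identity. We prove three facts.

*(a) If $j$ acts on $i$, then $T_i(E_j)$ is not commutative.* Otherwise, by (14), each of its members would commute with all the operators $T_i(\cdot)$. Its eigenspaces would be invariant, so irreducibility would make it scalar.

*(b) At most one index acts on $i$.* Suppose that $j$ and $k$ both do. Take the commutator of (14) first with $T_i(g_1)$, where $g_1\in E_j$, and then with $T_i(h_1)$, where $h_1\in E_k$. This gives
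$$
[T_i(g_1),T_i(g)]\,[T_i(h_1),T_i(h)]=0 .
$$
By (a), we can choose both commutators to be non-zero. Call them $A$ and $B$, so that $AB=0$.

By (14), every product $V$ of operators $T_i(\cdot)$ can be written as $V'V_j$, where $V_j$ contains only factors from $T_i(E_j)$ and $V'$ contains only factors from the other blocks. Thus $AVB=V'ABV_j=0$. By irreducibility, the spaces $VBE_i$ span $E_i$. Hence $A=0$, a contradiction.

*(c) If $j$ acts on $i$, then $i$ acts on $j$.* Suppose instead that $T_j(f)=\omega(f)I$ for a linear functional $\omega$ on $E_i$. For $f\in\ker\omega$ and $g\in E_j$ we have $gf=T_i(g)f$. So $T_i(g_1)T_i(g)f=P_i(g_1gf)$ is symmetric in $g,g_1\in E_j$.

The skew-symmetric operator $[T_i(g_1),T_i(g)]$ therefore has rank at most one. Skew-symmetric operators have even rank, so it vanishes. This contradicts (a).

No index acts on a line. By irreducibility, some index acts on each block of dimension at least two. By (b) and (c), those blocks are matched in pairs.

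**Step 3: supports.** Let $C_i$ be the set of states at which some function in $E_i$ is non-zero.

Matched blocks have equal supports. Indeed, suppose that $i,j$ are matched and $x\in C_j\setminus C_i$. For $f\in E_i$ and $g\in E_j$, the function $T_j(f)g=fg-T_i(g)f$ vanishes at $x$. All other blocks give scalar operators on $E_j$. Hence $\{g\in E_j:g(x)=0\}$ is a proper non-zero invariant subspace, which is impossible.

If $i\ne j$ are not matched with each other, there are linear functionals $\sigma,\tau$ such that
$$
fg=\sigma(g)f+\tau(f)g\qquad(f\in E_i,\ g\in E_j).
$$
There are three possibilities.

- *Both functionals vanish.* Then $C_i$ and $C_j$ are disjoint.
- *Exactly one vanishes*, say $\tau=0$. Each $g\in E_j$ equals the constant $\sigma(g)$ on $C_i$. Choosing $\sigma(g)\ne0$ shows that $C_i\subset C_j$. The inclusion is strict because $g$ is centred.
- *Neither vanishes.* Choose $f,g$ with $\sigma(g)=\tau(f)=1$. Then $(f-1)(g-1)=1$, so $g-1$ has no zero. Any $f_0\in\ker\tau$ satisfies $f_0(g-1)=0$, and hence $f_0=0$. Thus $E_i$ is a line, and by symmetry so is $E_j$. The identity $fg=f+g$ shows that $C_i=C_j$ and that $1/f+1/g=1$ on this set.

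Supports are therefore nested or disjoint. The blocks with a given support $C$ are either one matched pair or a collection of lines. Their functions are constant on every support strictly inside $C$.

**Step 4: the tree.** Partition each support $C$ into *cells*, the common level sets of all functions in the blocks with support $C$. There are at least two cells, since these functions are centred. Each support strictly inside $C$ lies in one cell.

The supports, their cells, the singletons and $\mathcal X$ thus form a tree, in which the children of a support are its cells. The blocks with support $C$ lie in $W_C$. The blocks span all centred functions, and the spaces $W_C$ are mutually orthogonal. Hence every non-singleton node $C$ is a support, and $W_C$ is the sum of its blocks.

A matched pair makes $C$ a split node. Otherwise, choose a non-zero $f$ in one of the lines and put $e=1/f$ on $C$. By Step 3, each line with support $C$ is spanned by $\mathbf 1_C/(\mu-e)$ for some $\mu$. The cells are therefore the level sets of $e$. Centring gives (4). If there are $m$ cells, there are $m-1$ lines, so every root occurs. Thus $C$ is a labelled node. ∎

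### A.6 Proof of Theorem 4.4

*The coordinates.* Consider any multiplicative decomposition. By (5) and induction, a non-empty product of functions from distinct blocks lies in the sum of those blocks. In particular it is centred under $p^\circ$.

Expanding (6) now shows that $p_a$ has mass one. The same expansion shows that the spaces $E_i/(1+a_i)$ are centred and mutually orthogonal under $p_a$. The derivative of $a\mapsto p_a$ at zero is $a\mapsto p^\circ\sum_ia_i$, an isomorphism onto the tangent space of the simplex. So $a$ is a local coordinate system.

*Statement 3 implies statement 2.* Write $u=\log p_a+c\mathbf 1$. By (7),
$$
(K^k-I)\,du=-\sum_i\big(1-\lambda_i(a_i)^k\big)\frac{da_i}{1+a_i}.
$$
This is the differential of (8). Hence (9) holds on a dense subset of $U$, and by continuity on all of $U$.

*Statement 2 implies statement 1* trivially.

*Statement 1 implies statement 3.* The kernel is reversible, and (12) holds by Appendix A.4. Put $\tilde K=K+\Pi$. This operator agrees with $K$ on centred functions and has eigenvalue $2$ on constants.

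The number of distinct eigenvalues of $\tilde K$ is bounded and lower semicontinuous. It is therefore locally constant on a dense open set. Fix $p^\circ$ in this set, and work in a small convex neighbourhood of it in the simplex. There the distinct eigenvalues $\lambda_i(p)$ on centred functions are smooth. So are the orthogonal projections $P_i(p)$ onto their eigenspaces $E_i(p)$.

**Step 1: moving along one eigenspace fixes the others.** Let $v\in E_i(p)$ and $j\ne i$. For $w\in E_j(p)$ we have $DK[v]w=0$ by (12), and $D\Pi[v]w=\operatorname{Cov}_p(v,w)\mathbf 1=0$. Differentiating $\tilde KP_j=\lambda_jP_j$ along $v$ therefore gives
$$
(\tilde K-\lambda_jI)\,DP_j[v]=D\lambda_j[v]\,P_j .
$$
Applying $P_j$ on the left gives $D\lambda_j[v]=0$. The range of $DP_j[v]$ then lies in $E_j(p)$. Every derivative of a projection satisfies $P_j\,DP_j[v]\,P_j=0$, so $DP_j[v]P_j=0$.

Now consider a curve $p_t$ with $\frac d{dt}\log p_t\in E_i(p_t)$. Along it, $\lambda_j$ is constant. For $w\in E_j(p_0)$, the vector $y_t=(I-P_j(p_t))w$ satisfies
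$$
\dot y_t=-\dot P_jw=-\dot P_j\,y_t,\qquad y_0=0 .
$$
Thus $y_t=0$, and the subspace $E_j(p_t)$ is constant too.

**Step 2: straight segments follow an eigenspace.** Let $a\in E_i(p)$ be small, and solve
$$
\frac d{dt}\log p_t=P_i(p_t)\,\frac{p\,a}{p_t},\qquad p_0=p .
$$
The right side is centred under $p_t$, so this is a differential equation on the simplex.

By Step 1, $E_j(p_t)=E_j(p)$ for $j\ne i$. If $w$ is constant or lies in one of these spaces, then
$$
\mathbb E_{p_t}\Big[\frac{p\,a}{p_t}\,w\Big]=\mathbb E_p[aw]=0 .
$$
Hence $pa/p_t\in E_i(p_t)$, and the equation reduces to $\dot p_t=pa$. Its solution is $p_t=p(1+ta)$, which stays in the neighbourhood for $t\in[0,1]$.

The passage from $p$ to $p(1+a)$ therefore preserves $E_j$ and $\lambda_j$ for every $j\ne i$. Taking the orthogonal complement of these spaces and the constants gives
$$
E_i\big(p(1+a)\big)=E_i(p)/(1+a).
$$

**Step 3: the product.** Put $E_i=E_i(p^\circ)$, and take small $a_i\in E_i$. Apply Step 2 to the $a_i$ one after another. This is possible in any order, since each move preserves the other eigenspaces, and it always ends at the distribution $p_a$ in (6). Taking index $i$ first shows that
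$$
E_i(p_a)=E_i/(1+a_i),\qquad\lambda_i(p_a)=\lambda_i\big(p^\circ(1+a_i)\big).
$$
This is (7).

Also, $\mathbb E_{p^\circ}\big[\prod_i(1+t_ia_i)\big]=1$ for all small $t_i$. The coefficient of $t_it_jt_k$ must vanish, so the decomposition is multiplicative.

**Step 4: multiple eigenvalues are constant.** On the family $p^\circ(1+a)$ with $a\in E_i$, the CD-1 criterion satisfies
$$
d\ell_x=\big(\lambda_i(a)-1\big)\frac{da(x)}{1+a(x)} .
$$
Taking the exterior derivative gives $d\lambda_i\wedge da(x)=0$ for every $x$. The evaluation functionals $da(x)$ span the dual of $E_i$. If $\dim E_i\ge2$, it follows that $d\lambda_i=0$.

**Step 5: refinement to a tree.** By Lemma 4.3, each $E_i$ is a sum of blocks $F_s$, $s\in I_i$, of a tree system. For small $b_s\in F_s$, the first paragraph of this proof gives
$$
\prod_{s\in I_i}(1+b_s)=1+a_i\qquad\text{with }a_i\in E_i .
$$
For $f\in F_s$ it also gives
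$$
\frac f{1+b_s}=\frac{f\prod_{t\in I_i\setminus\{s\}}(1+b_t)}{1+a_i}\in\frac{E_i}{1+a_i}.
$$
So $f/(1+b_s)$ has eigenvalue $\lambda_i$. Either $E_i=F_s$ is a line, or $\lambda_i$ is constant by Step 4. Hence (7) holds for the tree system. ∎

### A.7 Proof of Proposition 5.1

The CIS kernel is
$$
(Kf)(x_0)=\mathbb E\Big[\sum_{j=0}^JW_jf(x_j)\Big],\qquad W_j\propto e^{u(x_j)}/q(x_j),
$$
where $x_{1:J}$ are i.i.d. from $q$ and the weights sum to one. It is real-analytic in $u$, and the expected RNCE loss is a criterion for CD-1. Conditioning on the candidates, as in Appendix A.3, gives $\mathbb E_{p_u}[fKf]=\mathbb E\big[(\sum_jW_jf(x_j))^2\big]\ge0$. So the spectrum lies in $[0,1]$, where $\psi$ is strictly convex.

Suppose that CD-$\psi$ admits a criterion on some $U$. By Theorem 4.1, so does CD-2. Write $H(v,w)=DK[v]w$, which is symmetric and vanishes when either argument is constant. Condition (9) for $K^2$ reads
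$$
H(v,Kw)=H(w,Kv). \tag{15}
$$
By analyticity, (15) holds for all $u\in\mathbb R^n$.

At $u=\log q$ all weights equal $1/(J+1)$. For centred $v,w$, direct calculation gives
$$
Kw=\frac w{J+1},\qquad H(v,w)=c\,\big(vw+J\,\mathbb E_q[vw]\big),\qquad c=\frac J{(J+1)^2}.
$$
Since $n\ge3$, we may take $v,w$ centred and orthonormal. Differentiate (15) along $v$ at $u=\log q$. The two terms containing $DH$ cancel by symmetry, leaving
$$
H\big(v,H(v,w)\big)=H\big(w,H(v,v)\big).
$$
The left side is $c^2\big(v^2w+J\,\mathbb E_q[v^2w]\big)$. The right side is $c^2\big((v^2-1)w+J\,\mathbb E_q[v^2w]\big)$. They differ by $c^2w\ne0$, a contradiction. ∎

### A.8 Proof of Proposition 5.2

Equations (10) and (15) remain valid. Thus $K$ is reversible, and the symmetric map $H(v,w)=DK[v]w$ satisfies $H(v,K^iw)=H(K^iv,w)$ for all $i$. Every term in
$$
D(K^k)[v]w=\sum_{i=0}^{k-1}K^{k-1-i}H(v,K^iw)
$$
is therefore symmetric in $v$ and $w$. This proves the first claim.

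Fix $u$, and take expectations under $p_u$. Define three trilinear forms:
$$
M(f,g,h)=\mathbb E[fgh],\qquad T(f,g,h)=\mathbb E[f\,H(g,h)],\qquad T'(f,g,h)=\mathbb E[h\,H(g,f)].
$$
Let $K_1,K_2,K_3$ be the commuting operations that apply $K$ to the first, second and third argument. By (15), $(K_2-K_3)T=0$ and $(K_1-K_2)T'=0$. Differentiating the reversibility identity $\int e^ufKh\,dp^\circ=\int e^uhKf\,dp^\circ$ along $g$ gives $T-T'=(K_1-K_3)M$. Consequently,
$$
(K_1-K_2)(K_2-K_3)(K_1-K_3)M=0. \tag{16}
$$
The left side is a signed sum of six terms $\mathbb E[(K^if)(K^jg)(K^lh)]$, one for each permutation $(i,j,l)$ of $(0,1,2)$.

Choose
$$
h=\mathbf 1_A,\qquad B=\{Kh=K^2h=0\},\qquad f=\mathbf 1_B,\qquad g=\mathbf 1_{\{Kh=0\}} .
$$
The terms with $i=0$ vanish by the definition of $B$. The terms with $l=0$ vanish because all factors are non-negative and $\mathbb E[hK^sf]=\mathbb E[fK^sh]=0$ for $s=1,2$. The term $(2,0,1)$ vanishes because $g\,Kh=0$. So (16) leaves
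$$
\mathbb E[g\,(Kf)(K^2h)]=0 .
$$
In addition, $\mathbb E[(Kf)(Kh)]=\mathbb E[fK^2h]=0$. These two identities show that $Kf=0$ almost everywhere outside $B$.

By reversibility, the chain started at almost any point of $B$ stays in $B$ forever. The probability of entering $A$ from any point of $B$ is zero, which proves the second claim. ∎

### A.9 Proof of Proposition 5.3

Let $p_t=p_d+t(p-p_d)$ and $g_t=(p-p_d)/p_t$. Then $g_t$ is centred under $p_t$, and $p_d=p_t(1-tg_t)$. By (2) and invariance,
$$
\frac d{dt}\mathbb E_{p_d}[\ell(\log p_t)]=t\,\mathbb E_{p_t}\big[g_t(I-K^k)g_t\big],\qquad\frac d{dt}\mathrm{KL}[p_d\|p_t]=t\,\mathbb E_{p_t}[g_t^2].
$$
By Proposition 3.1, $K^k$ is self-adjoint. The first derivative therefore lies between $1-\rho$ times the second and the second itself. Integrating over $t\in[0,1]$ completes the proof. ∎

## B Comparison with related classifications

Several ingredients have counterparts outside statistics. The proofs above do not rely on them.

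**Operator fields.** The implication from lengths one and two to all lengths is an instance of the known recursion for conservation laws of operators with vanishing Nijenhuis torsion. The separation of eigenvalues in Step 1 of Appendix A.6 corresponds to the splitting theorem for such operators; see Bolsinov et al. (2022). What is specific to CD is that invariance forces reversibility. The resulting orthogonality yields the product (6) and the condition (5).

**Separable coordinates.** Under the map $p\mapsto\sqrt p$, the roots of (4) are elliptic coordinates on the sphere. Trees with only labelled nodes give the coordinate systems that Kalnins and Miller (1986) obtained by separation of variables. Our starting point is the existence of CD criteria, and the split nodes appear because we allow multiple eigenvalues.

**Products of subspaces.** Formula (6) is a Riesz product, and the term multiplicative is borrowed from the theory of orthogonal series (Alexits, 1961). The two node types in Lemma 4.3 resemble the alternative between Reed–Solomon codes and dual codes that Mirandola and Zémor (2015) found for pairs of codes with extremal products.
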